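# High-Dimensional Unbiased Prediction with an Optimal Number of Black-Box Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

Noarov, Ramalingam, Roth and Xie (2025) showed how to forecast a $d$-dimensional adversarial state for $T$ rounds so that the bias on each of $n$ events scales with the square root of that event's frequency. In round $t$, their algorithm evaluates every event at $t^2$ trial predictions. Farina and Perdomo (2026a) replaced this count by $\mathrm{poly}(d,\log T)$.

We obtain the same bias bound with $O(r\log(1+M/r))$ trial predictions per round, where $r=\min\{n,d\}$ and $M=\Theta(T/\log(dnT))$. This is $O(M)$ however large $d$ and $n$ are. A second algorithm reads only $O(rM)$ individual event values before each prediction. When the state space is a box and $n\ge M$, it uses $O(nd\log T)$ arithmetic operations per round.

We also prove lower bounds for black-box, context-dependent events on the cube, with $n\ge2$ and $M$ above an absolute constant. There, our number of trial predictions is optimal up to a constant factor. The better of our two algorithms reads an optimal number of event values up to a logarithmic factor.

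## 1. Introduction

One public forecast can guide many decision makers at once. Noarov et al. (2025) made this precise in the online adversarial setting. Their main theorem (Theorem 2.4) allows any $n$ conditioning events, which may depend on a context and on the forecast itself. For each event $E$ and coordinate $i$, it guarantees

$$\mathrm{Bias}_T(E,i)\le \Lambda+\sqrt{\Lambda\, n_T(E)} \tag{1}$$

with $\Lambda=O(\log(dnT))$. Here $n_T(E)$ measures how often $E$ occurs. Events built from agents' best responses turn (1) into swap regret and conditional regret bounds.

The guarantee depends only logarithmically on $d$ and $n$, but it is expensive to attain. Because the events depend on the forecast, the forecaster tries out candidate forecasts before announcing one. Existing algorithms evaluate every event at every trial. In a routing application, each trial is a shortest-path computation for every driver.

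We determine how many trials are needed. Our algorithms follow a two-part recipe.

> **Recipe**
>
> 1. Let a population of bettors wager on the bias of each event in each coordinate. Charge every bettor the square of its stake.
> 2. Measure distances between states in the norm that weights each coordinate by the wealth of its bettors. In this norm, the charge equals the second moment of a sampled gradient, so it can pay for the errors made in computing the forecast.

### 1.1. Our Contributions

Call a learner *$\Lambda$-unbiased* if it guarantees (1). A *read* is one evaluation of one event at a trial prediction. A *probe* is a trial prediction at which any number of events are read. The event values at the announced prediction are feedback and are not counted.

**Theorem 1.1 (Main Theorem).** *Let $\mathcal S\subseteq[-1,1]^d$ be a convex compact state space. Put $L=\ln(dn(4+\log_2T))$, and suppose $128(L+1)\le\Lambda\le T$. Write $r=\min\{n,d\}$ and $M=T/\Lambda$.*

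1. *There is a $\Lambda$-unbiased learner that makes $O(M)$ probes and $O(rM)$ reads per round. Its other work per round is $O(nd\log T+dM)$ arithmetic operations and $O(M)$ weighted Euclidean projections onto $\mathcal S$.*
2. *There is a $\Lambda$-unbiased learner that makes $O(r\log(1+M/r))$ probes per round.*
3. *Suppose $\mathcal S=[-1,1]^d$, $n\ge2$, and $M$ exceeds an absolute constant. Every $\Lambda$-unbiased learner with black-box access to context-dependent events needs, in the worst case, an expected $\Omega(r\log(1+M/r))$ probes and $\Omega(rn\log(1+M/n))$ reads per round on average.*

Taking $\Lambda=\Theta(\log(dnT))$ recovers the guarantee of Noarov et al. The per-round costs then compare as follows.

| Method | Probes | Reads |
|---|---|---|
| Noarov et al. (2025) | $O(T^2)$ | $O(nT^2)$ |
| Farina and Perdomo (2026a) | $\mathrm{poly}(d,\log T)$ | $n\cdot\mathrm{poly}(d,\log T)$ |
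| The same, with the best standard cutting-plane bound | $O(d\log(dT))$ | $O(nd\log(dT))$ |
| Sampling (part 1) | $O(M)$ | $O(rM)$ |
| Cutting (part 2) | $O(r\log(1+M/r))$ | $O(nr\log(1+M/r))$ |
| Lower bound (part 3) | $\Omega(r\log(1+M/r))$ | $\Omega(nr\log(1+M/n))$ |

**Dimension-Free Probe Counts.** Both algorithms use $O(T/\log(dnT))$ probes in every dimension. For $d\ge T^2$, the best earlier count was of order $T^2$.

**Nearly Linear Time.** On a box, a weighted projection is coordinatewise clipping. For $n\ge M$, the sampling algorithm then uses $O(nd\log T)$ operations per round, while merely updating the table of biases uses $nd$. For $n\ge dM$ it evaluates each event $O(1)$ times per round on average, feedback included.

**Optimality.** In the setting of part 3, the probe count is tight for every $\Lambda$ in the stated range. The read count is tight when $n\le d$ or $n\ge M$. For $d<n<M$, a gap of at most $O(\log M)$ remains. The lower bounds use contexts, so they do not rule out savings for context-free events.

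### 1.2. Related Work

**Computing Unbiased Forecasts.** Noarov et al. reduce each round to a minimax problem and solve it by simulated play. Farina and Perdomo (2026a, Proposition 2) identify this problem as an expected variational inequality and apply the ellipsoid method of Zhang et al. (2025). They also give a polynomial-time reduction in the other direction. Farina and Perdomo (2026b) use simulated play for kernel tests. We keep this two-layer structure but give the inner layer an easier problem. In a different oracle model, Aggarwal (2026) shows that projection-free online convex optimization needs $\Omega(T)$ calls per round for dimension-free $\sqrt T$ regret.

**Borrowed Techniques.** Our outer layer is defensive forecasting (Vovk et al., 2005) with second-order weights and a mixture of learning rates (Cesa-Bianchi et al., 2007; Koolen and van Erven, 2015). These standard tools also give a high-probability bound with $\log\log T$ in place of $\log T$, for which we claim no novelty.

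Weighted quadratic regularizers appear in Duchi et al. (2011) and Sherman (2017). Stochastic gradient methods for saddle points are analyzed by Nemirovski et al. (2009). Our cutting solver combines the center-of-gravity method (see Bertsimas and Vempala, 2004) with the Gaussian comparison argument of Kakade and Ng (2004). Our lower bound starts from the nested boxes of Nemirovski and Yudin (1983) and the string-guessing view of Braun et al. (2017). We additionally hide which event carries each bit, and we reduce directly from the bias guarantee.

## 2. General Framework and Algorithms

**Setting.** Fix a context space $\mathcal X$, a convex compact $\mathcal S\subseteq[-1,1]^d$, a horizon $T$, and events $E_1,\dots,E_n:\mathcal X\times\mathcal S\to[0,1]$. Round $t$ proceeds as follows.

1. The adversary reveals $x_t$.
2. The learner evaluates events at trial points and publishes a distribution $\bar s_t$ over $\mathcal S$.
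3. The adversary chooses $s_t\in\mathcal S$. It may see $\bar s_t$ and all coins used to compute it.
4. A prediction $\hat s_t\sim\bar s_t$ is drawn with fresh randomness. The learner observes $s_t$ and all values $E_j(x_t,\hat s_t)$.

**Definition 2.1 (Bias; Incidence).** Let

$$B_t(E,i)=\sum_{\tau\le t}E(x_\tau,\hat s_\tau)(\hat s_{\tau,i}-s_{\tau,i}),\qquad N_t(E)=\sum_{\tau\le t}E(x_\tau,\hat s_\tau)^2 .$$

As in Noarov et al., $\mathrm{Bias}_T(E,i)=\mathbb E|B_T(E,i)|$ and $n_T(E)=\mathbb E N_T(E)$. A learner is $\Lambda$-unbiased if (1) holds for every collection of $n$ events and every adversary.

**Definition 2.2 (Reads; Probes).** A read in round $t$ is a request for one value $E_j(x_t,p)$, made before $\hat s_t$ is drawn. The probes of the round are the points $p\in\mathcal S$ at which reads are made. A black-box learner learns about the events only through reads and feedback.

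### 2.1. General Algorithm with Bounds

**First Step: Bettors.** Let $\Gamma=\{\pm2^{-k}:3\le k\le3+\lceil\frac12\log_2T\rceil\}$. There is one bettor for each triple $(i,j,\lambda)\in[d]\times[n]\times\Gamma$, so there are at most $e^L$ bettors. Each starts with wealth $W_0=1$, which evolves by

$$W_t(i,j,\lambda)=W_{t-1}(i,j,\lambda)\Big(1+\lambda E_j(x_t,\hat s_t)(\hat s_{t,i}-s_{t,i})-\lambda^2E_j(x_t,\hat s_t)^2\Big). \tag{2}$$

Since $|\lambda|\le1/8$, all wealths stay positive. Let $\overline W_t$ be their average.

**Second Step: Geometry.** Fix a round $t$. Let $\pi$ be the distribution on triples proportional to $W_{t-1}$. Let $w_i>0$ be its marginal on coordinate $i$, and let $\pi_i$ be the conditional law of $(j,\lambda)$ given $i$. Define the inner product $\langle y,z\rangle_w=\sum_iw_iy_iz_i$, and set

$$f_i(p)=\mathbb E_{\pi_i}[\lambda E_j(x_t,p)],\qquad v(p)=\mathbb E_{\pi}[\lambda^2E_j(x_t,p)^2],$$

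$$u(p,s)=\langle f(p),p-s\rangle_w-v(p).$$

Averaging (2) gives

$$\overline W_t=\overline W_{t-1}\big(1+u(\hat s_t,s_t)\big). \tag{3}$$

Because $w$ is a probability vector, and by Jensen's inequality, we have for all $p,s\in\mathcal S$

$$\|s\|_w\le1,\qquad \|f(p)\|_w^2\le v(p). \tag{4}$$

Neither bound involves the dimension.

**Definition 2.3 (Solver).** An *$\varepsilon$-solver* takes $\pi$ and $x_t$ and returns a finitely supported distribution $\mu$ over $\mathcal S$ such that

$$\mathbb E\Big[\max_{s\in\mathcal S}\mathbb E_{p\sim\mu}\,u(p,s)\Big]\le\varepsilon .$$

The outer expectation is over the solver's coins.

This differs from an expected variational inequality through the term $-v(p)$. Both of our solvers rely on that term.

> **Algorithm 1: Unbiased Prediction**
>
> For $t=1,\dots,T$:
> 1. Observe $x_t$ and form $\pi$ from the current wealths.
> 2. Publish the output $\bar s_t$ of an $\varepsilon$-solver.
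> 3. Draw $\hat s_t\sim\bar s_t$, observe the feedback, and apply (2).

**Lemma 2.4 (Bias of Algorithm 1).** *There is a random variable $Z\ge0$ with $\Pr[Z\ge z]\le e^{-z}$ such that, with $A=L+\varepsilon T+Z$,*

$$|B_t(E_j,i)|\le 8\Big(A+\sqrt{A\,N_t(E_j)}\Big)\quad\text{for all } t\le T,\ i\in[d],\ j\in[n].$$

*In particular, Algorithm 1 is $64(L+\varepsilon T+1)$-unbiased.*

*Proof.* **Step 1: No bettor gets rich.** By (3) and Definition 2.3, $e^{-\varepsilon t}\overline W_t$ is a nonnegative supermartingale starting at 1. The maximum inside Definition 2.3 is what allows $s_t$ to depend on the solver's coins.

Let $Z=\ln\max_{0\le t\le T}e^{-\varepsilon t}\overline W_t$. Ville's maximal inequality gives $\Pr[Z\ge z]\le e^{-z}$. Every wealth is at most $e^L\overline W_t$, so $\ln W_t(i,j,\lambda)\le A$.

**Step 2: Large bias would make a bettor rich.** Each factor in (2) has the form $1+y$, where $y=a\Delta-a^2$ with $|a|\le1/8$ and $|\Delta|\le2$. Thus $|y|\le1/2$ and $y^2\le5a^2$. It follows that $\ln(1+y)\ge y-y^2\ge a\Delta-6a^2$.

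Write $B=B_t(E_j,i)$ and $N=N_t(E_j)$. Summing over rounds and using both signs of $\lambda$ gives

$$|B|\le A/\lambda+6\lambda N\quad\text{for every positive }\lambda\in\Gamma .$$

If $N=0$, then $B=0$. Otherwise put $\lambda^*=\sqrt{A/(6N)}$. Since $A\ge1$ and $N\le T$, this is at least the smallest positive element of $\Gamma$. Let $\lambda$ be the largest element of $\Gamma$ that is at most $\lambda^*$.

Then $6\lambda N\le\sqrt{6AN}$. Also, either $\lambda=1/8$ or $\lambda>\lambda^*/2$, so $A/\lambda\le8A+2\sqrt{6AN}$. The first claim follows because $3\sqrt6<8$. The second follows from $\mathbb EZ\le1$ and Cauchy–Schwarz. ∎

With $\varepsilon=1/(128M)$ and $\Lambda\ge128(L+1)$, Algorithm 1 is therefore $\Lambda$-unbiased. Parts 1 and 2 of Theorem 1.1 follow by using this $\varepsilon$ in the next two solvers.

### 2.2. A Dimension-Free Sampling Solver

The first solver samples one bettor per coordinate and takes gradient steps with step size 1. With a constant step size, the accumulated error grows with the number of steps. The charge $v$ cancels it.

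> **Algorithm 2: Sampling Solver**
>
> Set $Q=\lceil5/(2\varepsilon)\rceil$ and choose any $p_1\in\mathcal S$. For $\tau=1,\dots,Q$:
> 1. For each $i$, draw a fresh $(j_i,\lambda_i)\sim\pi_i$ and set $g_{\tau,i}=\lambda_iE_{j_i}(x_t,p_\tau)$.
> 2. Let $p_{\tau+1}$ be the $\|\cdot\|_w$-projection of $p_\tau-g_\tau$ onto $\mathcal S$.
>
> Return the uniform distribution on $p_1,\dots,p_Q$.

**Theorem 2.5.** *Algorithm 2 is an $\varepsilon$-solver. It makes at most $Q$ probes and $rQ$ reads. With it, a round of Algorithm 1 takes $Q$ projections and $O(nd|\Gamma|+dQ)$ further operations.*

*Proof.* **Step 1: Descent.** Projection onto $\mathcal S$ does not increase the distance to any $s\in\mathcal S$. Hence

$$\langle g_\tau,p_\tau-s\rangle_w\le\tfrac12\|p_\tau-s\|_w^2-\tfrac12\|p_{\tau+1}-s\|_w^2+\tfrac12\|g_\tau\|_w^2 .$$

By (4), the sum over $\tau$ is at most $2+\frac12\sum_\tau\|g_\tau\|_w^2$.

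**Step 2: Sampling error.** Put $\xi_\tau=f(p_\tau)-g_\tau$. By (4) again, $-\langle\sum_\tau\xi_\tau,s\rangle_w\le\frac12+\frac12\|\sum_\tau\xi_\tau\|_w^2$. Combining this with Step 1,

$$\max_{s\in\mathcal S}\sum_\tau u(p_\tau,s)\le\frac52+\sum_\tau\langle\xi_\tau,p_\tau\rangle_w+\frac12\sum_\tau\|g_\tau\|_w^2+\frac12\Big\|\sum_\tau\xi_\tau\Big\|_w^2-\sum_\tau v(p_\tau).$$

Conditional on the earlier steps, the sampling rule gives

$$\mathbb E\,g_\tau=f(p_\tau),\qquad\mathbb E\|g_\tau\|_w^2=v(p_\tau).$$

Thus the $\xi_\tau$ are martingale differences, so $\mathbb E\langle\xi_\tau,p_\tau\rangle_w=0$ and

$$\mathbb E\Big\|\sum_\tau\xi_\tau\Big\|_w^2=\sum_\tau\mathbb E\|\xi_\tau\|_w^2\le\sum_\tau\mathbb E\,v(p_\tau).$$

In expectation, each of the two quadratic terms is at most half of the total charge. Hence $\mathbb E\max_s\sum_\tau u(p_\tau,s)\le5/2$. Dividing by $Q$ proves the solver guarantee.

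**Step 3: Cost.** Each step reads at most $\min\{n,d\}$ distinct events, all at one point. Updating the wealths and building alias tables for the $\pi_i$ takes $O(nd|\Gamma|)$ operations. Each draw then takes constant time. ∎

### 2.3. A Probe-Optimal Cutting Solver

The charge has a second use. If $u(p,s)>\varepsilon$, then (4) gives $f(p)\ne0$ and

$$\frac{\langle f(p),p-s\rangle_w}{\|f(p)\|_w}>\frac{\varepsilon+\|f(p)\|_w^2}{\|f(p)\|_w}\ge2\sqrt\varepsilon . \tag{5}$$

So a probe separates $p$ from every such state with margin of order $\sqrt\varepsilon$, although the accuracy we need is $\varepsilon$.

We work in the inner product $\langle\cdot,\cdot\rangle_w$ throughout this subsection. We can write $f(p)=\sum_jE_j(x_t,p)b_j$, where the vectors $b_j\in\mathbb R^d$ depend only on $\pi$. Choose an $r$-dimensional subspace $V$ containing all the $b_j$, and let $P$ be the orthogonal projection onto $V$.

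Call $z$ *central* for a distribution on $V$ if every closed halfspace containing $z$ has mass at least $1/4$. The mean of a log-concave density is central, because every halfspace containing it has mass at least $1/e$ (Lovász and Vempala, 2007, Lemma 5.12).

> **Algorithm 3: Cutting Solver**
>
> Set $\gamma=\sqrt\varepsilon$ and $\rho=\gamma/4$. Start with the Gaussian $\nu=\nu_0=\mathcal N(0,(\rho^2+1/r)I_V)$. Repeat:
> 1. Choose a central point $z$ of $\nu$, and a point $p\in\mathcal S$ minimizing $\|Pp-z\|_w$.
> 2. If $\|Pp-z\|_w>\gamma$, set $a=(Pp-z)/\|Pp-z\|_w$ and go to line 4.
> 3. Otherwise, read all events at $p$. If some distribution $\mu$ on the points probed so far has $\max_{s\in\mathcal S}\mathbb E_\mu u(\cdot,s)\le\varepsilon$, return it. If not, set $a=-f(p)/\|f(p)\|_w$.
> 4. Multiply the density of $\nu$ by $e^{-h}$ and normalize, where $h(y)=\max\{0,\,1-\langle a,y-z\rangle_w/\gamma\}$.

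**Theorem 2.6.** *Algorithm 3 is an $\varepsilon$-solver, and it makes at most $1+7r\ln(1+16/(r\varepsilon))$ probes.*

*Proof.* Each $h$ is convex, so $\nu$ stays log-concave and central points exist. Any returned distribution satisfies Definition 2.3. It remains to bound the number of executions of line 4.

Suppose line 4 has been executed $k$ times, with data $(z_\tau,a_\tau,h_\tau)_{\tau\le k}$. Let

$$Y_k=\mathbb E_{y\sim\nu_0}\exp\Big(-\sum_{\tau\le k}h_\tau(y)\Big).$$

**Step 1: Some state satisfies every cut with a margin.** Whenever the test in line 3 fails, the minimax theorem gives an $s\in\mathcal S$ with $u(p,s)>\varepsilon$ for every point $p$ probed so far. The theorem applies because $u$ is affine in $s$. In particular, $f(p)\neq0$ in line 3. Fix such an $s$ for the latest failed test, or any $s\in\mathcal S$ if there has been no test. We claim that

$$\langle a_\tau,Ps-z_\tau\rangle_w\ge\gamma\quad\text{for all }\tau\le k. \tag{6}$$

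For a cut from line 2, this holds because $Pp$ is the point of the convex set $P\mathcal S$ nearest to $z$. For a cut from line 3, we have $a\in V$, so (5) gives $\langle a,Ps-Pp\rangle_w\ge2\gamma$. Since $\|Pp-z\|_w\le\gamma$, (6) follows.

**Step 2: Every cut removes mass.** We have $h_\tau\ge0$ everywhere, and $h_\tau\ge1$ on a closed halfspace containing $z_\tau$. By centrality,

$$Y_\tau\le\big(1-\tfrac14(1-e^{-1})\big)Y_{\tau-1}\le e^{-0.172}\,Y_{\tau-1}.$$

Hence $-\ln Y_k\ge0.172k$.

**Step 3: Mass remains near $Ps$.** Let $\nu'=\mathcal N(Ps,\rho^2I_V)$. Changing measure and applying Jensen's inequality gives

$$-\ln Y_k\le\mathrm{KL}(\nu'\|\nu_0)+\sum_{\tau\le k}\mathbb E_{\nu'}h_\tau .$$

By (6), $h_\tau(y)\le\max\{0,-\langle a_\tau,y-Ps\rangle_w/\gamma\}$. Therefore $\mathbb E_{\nu'}h_\tau\le\rho/(\gamma\sqrt{2\pi})<0.1$. Since $\|Ps\|_w\le1$,

$$\mathrm{KL}(\nu'\|\nu_0)=\frac12\left[\frac{r\rho^2+\|Ps\|_w^2}{\rho^2+1/r}-r+r\ln\Big(1+\frac1{r\rho^2}\Big)\right]\le\frac r2\ln\Big(1+\frac{16}{r\varepsilon}\Big).$$

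Together with Step 2, this gives $0.072k\le\frac r2\ln(1+16/(r\varepsilon))$. So $k\le7r\ln(1+16/(r\varepsilon))$. Every probe except the last is followed by an execution of line 4. ∎

**Implementation.** Exact means are not needed. A one-dimensional log-concave density of variance 1 is bounded by 1 (Lovász and Vempala, 2007, Lemma 5.5). Hence any point within $0.1$ standard deviations of the mean in every direction is central.

Log-concave sampling (Lovász and Vempala, 2006) finds such a point with high probability in time polynomial in $r$ and $\log(1/\varepsilon)$. Take enough samples that a whole run succeeds with probability at least $1/2$, and restart whenever the iteration bound is exceeded. This at most doubles the bound on the expected number of probes, and line 3 still certifies the output. With real arithmetic and a routine for convex programs over $\mathcal S$, the expected time per round is polynomial in $n$, $d$ and $\log T$.

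## 3. Lower Bounds for Black-Box Events

We now prove part 3 of Theorem 1.1. The bounds apply to every black-box learner, whether or not it solves a minimax problem in each round. The probe bound holds even if the learner gives up all adaptivity to event frequencies.

**Theorem 3.1.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $\mathcal S=[-1,1]^d$, $\mathcal X=[T]$, $n\ge2$ and $M=T/\Lambda\ge C_0$.*

*(a) Every $\Lambda$-unbiased black-box learner makes, on some instance, at least $c_0\,T\,rn\ln(1+M/n)$ reads in expectation.*

*(b) Every black-box learner that always guarantees $\mathrm{Bias}_T(E,i)\le2\sqrt{\Lambda T}$ makes, on some instance, at least $c_0\,T\,r\ln(1+M/r)$ probes in expectation.*

*In both cases the events are binary and the states are fixed in advance.*

Since $\Lambda\le T$ and $n_T(E)\le T$, part (b) applies to every $\Lambda$-unbiased learner.

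### 3.1. A Hidden-Point Puzzle

**Setting.** Fix positive integers $m,\ell,D$. A puzzle has $H=D\lceil m/2\rceil$ levels, divided into $D$ consecutive phases of equal length. Level $k$ has a triple

$$e_k=(i_k,\sigma_k,y_k)\in[m]\times\{\pm1\}\times[\ell].$$

Given the earlier triples, $e_k$ is uniform among those whose coordinate is still unused in the current phase. There are always at least $m\ell$ choices.

Every coordinate starts with the interval $[-1,1]$. At level $k$, let $c_k$ be the midpoint of the current interval of coordinate $i_k$. Replace that interval by its right third if $\sigma_k=1$, and by its left third otherwise. The hidden point $\theta$ is the center of the final box.

A point $p\in\mathbb R^m$ *passes* level $k$ if $\mathrm{sgn}(p_{i_k}-c_k)=\sigma_k$, where $\mathrm{sgn}(0)=1$. Let $\mathrm{fail}(p)$ be the triple of the first level that $p$ does not pass, or $\bot$ if it passes all of them.

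Each coordinate is cut at most $D$ times. So the third retained at level $k$ lies at distance at least $3^{-D}$ from $c_k$, and

$$\mathrm{fail}(p)=(i,\sigma,y)\quad\Longrightarrow\quad\sigma(\theta_i-p_i)\ge3^{-D}. \tag{7}$$

A *full query* at $p$ returns $\mathrm{fail}(p)$. A *single query* $(p,e)$, where $e$ is a triple, returns whether $\mathrm{fail}(p)=e$.

**Lemma 3.2.** *Put $\beta=1$ for algorithms that make full queries, and $\beta=1/(m\ell)$ for those that make single queries. An algorithm that makes $R$ queries in expectation outputs a point passing all levels with probability at most $2/3+100\beta R/H$.*

*Proof.* Let $q=H/(100\beta)$. By Markov's inequality, and by conditioning on the algorithm's coins, it suffices to prove the bound $2/3$ for deterministic algorithms that make at most $q$ queries.

**Step 1: Describe a run by its hits.** Maintain an exposed prefix of the levels, initially empty. Call a query a *hit* if its point passes all exposed levels and its answer is a triple or "yes". After a hit, extend the prefix through the first level that the point fails.

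The answer to a non-hit is determined by the current prefix. Either its point fails an exposed level, or the answer is $\bot$ or "no". The answer to a hit is determined by the extended prefix.

The *pattern* of a run lists the positions of its $h$ hits and their levels $k_1<\dots<k_h$. Put $k_0=0$. Given the pattern, the $a$-th hit query can be computed from $e_1,\dots,e_{k_{a-1}}$, and the output can be computed from $e_1,\dots,e_{k_h}$.

**Step 2: Sum over patterns.** Fix a pattern. Conditional on all earlier levels, a point determined by those levels passes the next one with probability $1/2$. Any specified triple occurs there with probability at most $1/(m\ell)$.

So, given $e_1,\dots,e_{k_{a-1}}$, the $a$-th computed query is a hit at level $k_a$ with probability at most $\beta\,2^{-(k_a-k_{a-1}-1)}$. Given $e_1,\dots,e_{k_h}$, the computed output passes the remaining levels with probability $2^{-(H-k_h)}$. Multiplying, the run has this pattern and succeeds with probability at most $2^{-H}(2\beta)^h$.

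There are at most $(qH)^h/(h!)^2$ patterns with $h$ hits. The success probability is therefore at most

$$2^{-H}\sum_{h\ge0}\frac{(2\beta qH)^h}{(h!)^2}\le2^{-H}e^{2\sqrt{2\beta qH}}\le\big(e^{0.283}/2\big)^H\le\tfrac23. \qquad ∎$$

### 3.2. From the Puzzle to Prediction

Part (b) uses the following theorem of Schechtman (1981). There are absolute constants $\kappa\in\mathbb N$ and $c\in(0,1]$ such that, for every $m$ and for $d'=\kappa m$, some matrix $U\in\{\pm1\}^{d'\times m}$ satisfies

$$\|Uy\|_1\ge c\,d'\,\|y\|_2\quad\text{for all }y\in\mathbb R^m. \tag{8}$$

For $m=1$, inequality (8) also holds with $d'=1$.

*Proof of Theorem 3.1.* We use random instances with $x_t=t$ and fresh independent puzzles in every round. Unused coordinates and events are zero. Expectations include the instance, so some fixed instance has at least the average cost.

**Step 1: Few failures require many queries.** Consider a sequence of puzzles, one per round. Let $F$ count the rounds in which the point submitted to the puzzle by the prediction fails some level. Let $R$ be the expected total number of queries made to these puzzles before the respective predictions.

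Condition on all puzzles but one. Up to its prediction in that round, the learner is a query algorithm for the remaining puzzle. Summing Lemma 3.2 over rounds gives $T-\mathbb EF\le2T/3+100\beta R/H$. Hence

$$\mathbb EF\le T/6\quad\Longrightarrow\quad R\ge\frac{TH}{600\beta}\ge\frac{TDm}{1200\beta}. \tag{9}$$

We will also use the function $\psi(x)=x\ln(1+M/x)$. It is increasing, concave, at most $M$, and tends to zero at zero. Also $\psi(M)=M\ln2$. Therefore $x'=\Omega(\min\{x,M\})$ implies $\psi(x')=\Omega(\psi(x))$.

**Step 2: Reads.** Let $N_0=\min\{n,M/216\}$, which is at least 2 when $C_0\ge432$. Set

$$m=\min\{d,\lfloor N_0/2\rfloor\},\qquad\ell=\lfloor N_0/(2m)\rfloor,\qquad N=2m\ell,$$

$$D=\lfloor\log_9(M/(24N))\rfloor,\qquad G=\min\{\lfloor d/m\rfloor,\lfloor n/N\rfloor\}.$$

Then $N_0/2\le N\le N_0$ and $D,G\ge1$. Moreover $Gm\ge r/4$. This is immediate if $m=d$. Otherwise $\ell=1$ and $N=2m$, so $Gm\ge\min\{d/2,n/4\}$.

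Form $G$ disjoint groups, each with $m$ coordinates and $N$ events. Give every group its own puzzle in each round, and let the state on the group's coordinates be the hidden point. Index the group's events by triples. The event $E_e(t,p)$ indicates that the group's coordinates of $p$ have first failed triple $e$. A read is then a single query to one puzzle.

Consider the event $e=(i,\sigma,y)$, and let $\bar n$ be its expected number of occurrences. By (7), every occurrence adds an error of the same sign and of size at least $3^{-D}$ in coordinate $i$. Averaging (1) over instances and using Jensen's inequality gives

$$3^{-D}\bar n\le\Lambda+\sqrt{\Lambda\bar n},\qquad\text{so}\qquad\bar n\le4\cdot9^D\Lambda .$$

Thus every group has $\mathbb EF\le4N9^D\Lambda\le T/6$. Apply (9) with $1/\beta=N/2$ and sum over the groups. The expected number of reads is at least

$$TD\,(Gm)\,N/2400\ge T\,r\,ND/9600 .$$

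Since $M/(24N)\ge9$, we have $D=\Omega(\ln(1+M/N))$. So $ND=\Omega(\psi(N))=\Omega(\psi(n))$, which proves (a).

**Step 3: Probes.** Let $M'=c^2M/576$, and take $C_0$ large enough that $M'\ge9$. Set $\ell=1$ and

$$m=\min\big\{\max\{1,\lfloor r/(2\kappa)\rfloor\},\ \lfloor M'/9\rfloor\big\},\qquad D=\lfloor\log_9(M'/m)\rfloor\ge1 .$$

Choose $U$ satisfying (8), with $d'=1$ if $m=1$ and $d'=\kappa m$ otherwise. Then $d'\le d$ and $2d'\le n$.

Let $\Phi=\frac{\sqrt m}{cd'}U^\top$ act on the first $d'$ coordinates of a state. The support function of the convex set $\Phi\mathcal S$ at $y$ is

$$\frac{\sqrt m}{cd'}\|Uy\|_1\ge\sqrt m\,\|y\|_2\ge\|y\|_1 .$$

Therefore $\Phi\mathcal S\supseteq[-1,1]^m$.

Use one puzzle per round, with hidden point $\theta_t$, and choose $s_t\in\mathcal S$ with $\Phi s_t=\theta_t$. A point $p\in\mathcal S$ submits $\Phi p$ to the puzzle. For $l\in[d']$ and $b\in\{\pm1\}$, let $E_{l,b}(t,p)$ indicate that $\mathrm{fail}(\Phi p)$ is a triple $(i,\sigma,1)$ with $\sigma U_{li}=b$. One full query answers all reads at a probe.

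If $\Phi\hat s_t$ passes all levels, no event occurs. Otherwise (7) gives

$$\sum_{l,b}b\,E_{l,b}(t,\hat s_t)(s_{t,l}-\hat s_{t,l})=\frac{cd'}{\sqrt m}\,\sigma\,(\theta_t-\Phi\hat s_t)_i\ge\frac{cd'}{\sqrt m}\,3^{-D}.$$

Sum over rounds and apply the bias guarantee to the $2d'$ events. This yields

$$\frac{cd'}{\sqrt m}\,3^{-D}\,\mathbb EF\le4d'\sqrt{\Lambda T},\qquad\text{so}\qquad\mathbb EF\le\frac4c\,3^D\,T\sqrt{m/M}\le\frac T6 .$$

By (9) with $\beta=1$, the expected number of probes is at least $TmD/1200$. Finally, $m=\Omega(\min\{r,M\})$ and $D=\Omega(\ln(1+M/m))$. So $mD=\Omega(\psi(r))$, which proves (b). ∎

## 4. Unbiased Prediction for Decision Making

We now apply the algorithms to the two decision-making settings of Noarov et al., using their events and reductions. There are $k$ agents, each of whom plays a best response $a_t=\mathrm{BR}(\hat s_t)$ with a fixed tie-breaking rule. Run Algorithm 1 with $\varepsilon=1/T$. With probability at least $1-\delta$, Lemma 2.4 holds with $A$ replaced by $A_\delta=L+1+\ln(1/\delta)$.

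**Swap Regret.** Suppose each agent has $K$ actions, with utilities $c_a^\top s$ where $\|c_a\|_1\le1$. For each agent and action, use the event $E_a=\mathbb 1[\mathrm{BR}(p)=a]$. Since $a_t$ is optimal for $\hat s_t$, every map $\phi$ from actions to actions satisfies

$$\sum_t(c_{\phi(a_t)}-c_{a_t})^\top s_t\le\sum_t(c_{\phi(a_t)}-c_{a_t})^\top(s_t-\hat s_t)\le2\sum_a\max_i|B_T(E_a,i)| .$$

One agent's incidences sum to $T$. By Cauchy–Schwarz, the right side is at most $16(KA_\delta+\sqrt{KTA_\delta})$.

**Conditional Regret.** Suppose instead that actions are subsets of $[d]$, with utility $\sum_{i\in a}s_i$. Each agent has finitely many subsequence weights $\xi(x,a)\in[0,1]$. For each $\xi$, use the event $\xi(x,\mathrm{BR}(p))$ and its $d$ products with the indicators $\mathbb 1[i\in\mathrm{BR}(p)]$. The $\xi$-weighted regret to a feasible action $a^*$ is at most

$$\sum_t\xi(x_t,a_t)\,(\mathbb 1_{a^*}-\mathbb 1_{a_t})^\top(s_t-\hat s_t).$$

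This is a signed sum of at most $2d$ biases, so it is at most $16d(A_\delta+\sqrt{TA_\delta})$.

In both settings, one best-response computation gives all of an agent's event values at a point. Each step of Algorithm 2 involves at most $\min\{k,d\}$ agents. Theorems 2.5 and 2.6 now give the following.

**Theorem 4.1 (Best-Response Cost of Regret Guarantees).** *In either setting, the regret bound above holds for all $k$ agents simultaneously with probability at least $1-\delta$. Beyond the responses to the announced prediction, a round requires $O(\min\{k,d\}\,T)$ best-response computations in total with Algorithm 2, or $O(d\log(1+T/d))$ per agent with Algorithm 3.*

In particular, with Algorithm 2 the bound on the forecaster's best-response computations stops growing once there are $d$ agents.
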